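\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{Whole Iterate Sequence Convergence in Sparse Subspace Learning:\\
An Elementary Approach by Rescaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
GLoSS is an accelerated block coordinate descent method for unsupervised feature selection. Zhou, Xu, Cheng, Fang and Pedrycz used the Kurdyka--{\L}ojasiewicz inequality to show that its whole iterate sequence converges whenever it has a full-rank limit point. We give a short, self-contained proof that covers extrapolation and needs neither that inequality nor subdifferentials. The idea is to compare each update with a shrunken copy of the current iterate. This proves more, namely that the transformation matrices converge without any assumption on limit points. The same estimate shows that either the coefficient matrices tend to infinity or the iterates vanish after finitely many steps. Thus the rank condition can be deleted from the theorem, and in fact no finite limit point satisfies it.
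\end{abstract}

\section{Introduction}

Many methods of dimensionality reduction approximate the data by a product of matrices and update the factors in turn. It is usually easy to see that the objective values converge. Feature selection calls for more, because the features are read off from one of the factors, and so one wants to know that this factor converges too.

Zhou \textit{et al.} \cite{zhou} studied this question for their global and local structure preserving sparse subspace learning (GLoSS) method. From a data matrix $X$, the method produces transformation matrices $W^k$ and coefficient matrices $H^k$. Their main result \cite[Theorem 3]{zhou} says that a finite limit point $(\bar W,\bar H)$ for which $X\bar W$ has full rank is the limit of the entire sequence. The proof rests on the Kurdyka--{\L}ojasiewicz (KL) inequality for nonsmooth semi-algebraic functions, and it is written out for the method without extrapolation.

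Our contributions are as follows.
\begin{enumerate}
\item We prove the theorem, extrapolation included, from the Pythagorean theorem and the strong convexity of the $W$-subproblem. The entire proof consists of Lemma~\ref{lem:main} and Appendix~\ref{app:main}. It uses no KL inequality, no subgradient bound and no preliminary result on subsequence convergence.
\item The proof shows that $\{W^k\}$ \emph{always} converges. This includes the case of unbounded $\{H^k\}$ with no limit point, on which the theorems of \cite{zhou} are silent.
\item As a supplement, we show that the theorem holds with no rank condition, and that $(0,0)$ is the only possible finite limit point. The full-rank hypothesis of \cite{zhou} is therefore never met. The proof in item 1 does not rely on this fact.
\end{enumerate}

\subsubsection*{Organization and notation}
Sect.~\ref{sec:related} discusses earlier work and the ideas we take from it. Sect.~\ref{sec:model} recalls the model and the algorithm. Sect.~\ref{sec:conv} derives the key estimate and states the convergence results, which are proved in the appendices. An example is worked out in Sect.~\ref{sec:example}, and Sect.~\ref{sec:concl} gives conclusions. Table~\ref{tab:notation} collects the notation.

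\begin{table}[htbp]
\centering
\caption{Notation}\label{tab:notation}
\begin{tabular}{ll}
\toprule
Notation & Description\\
\midrule
$n,\ d,\ K$ & Numbers of samples, features and subspace dimensions\\
$\langle A,B\rangle,\ \|A\|_F$ & Frobenius inner product and norm\\
$\|A\|_2$ & Spectral norm\\
$\|A\|_{2,1}$ & Sum of the Euclidean norms of the rows; $\|A\|_{2,1}\ge\|A\|_F$\\
$A^\dagger$ & Moore--Penrose pseudoinverse, equal to $(A^\top A)^\dagger A^\top$\\
$A\ge0$ & All entries of $A$ are nonnegative\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Studies}\label{sec:related}

\subsubsection*{Whole sequence convergence}
The closest work is \cite{zhou}, which contains the only earlier proof of the theorem that we know. It adapts the framework of Attouch \textit{et al.} \cite{abs} and Xu and Yin \cite{xy13}, where a descent estimate and a subgradient bound are combined with the KL inequality \cite{bdl}. Other analyses of inertial block methods \cite{xy14,hgp}, including the recent one of He and Gu \cite{hegu}, also go through the KL inequality.

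We borrow three elementary devices from this literature and prove them where they are used. Inequality \eqref{eq:three} is a form of the proximal gradient inequality of Beck and Teboulle \cite[Lemma 2.3]{bt}. The summation \eqref{eq:sum} is the way Xu and Yin \cite{xy13} absorb extrapolation. Keeping the iterates near a limit point by induction, as in Appendix~\ref{app:main}, is the customary last step of a KL argument \cite{abs,zhou}.

\subsubsection*{Scale invariance}
It is well known that penalizing only one factor of a product leads to an ill-posed problem, since this factor can be shrunk while the other is enlarged. Marmin \textit{et al.} \cite{mgf} explain this for sparse nonnegative matrix factorization. Cohen and Leplat \cite[Proposition 1]{cl} show for a general class of such models that the infimum is not attained except in trivial cases. Li \textit{et al.} \cite{li} exploit a related shrinking effect to analyze gradient descent with weight decay on scale-invariant losses. Thus the rescaling observation is not ours. What we add is its use, in the form \eqref{eq:key}, as a replacement for the KL inequality in the analysis of GLoSS.

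\section{The GLoSS Model and Algorithm}\label{sec:model}

\subsection{Formulation}
Let $X\in\mathbb R^{n\times d}$, and let $L\in\mathbb R^{n\times n}$ be symmetric positive semidefinite, as are both local structure matrices considered in \cite{zhou}. Over $W\in\mathbb R^{d\times K}$ with $W\ge0$ and $H\in\mathbb R^{K\times d}$, GLoSS seeks to minimize the nonnegative function
\[
F(W,H)=f(W,H)+\beta\|W\|_{2,1},\qquad
f(W,H)=\tfrac12\|X-XWH\|_F^2+\tfrac12\langle W,MW\rangle,
\]
where $M=\mu X^\top LX$, so that $\langle W,MW\rangle=\mu\Tr(W^\top X^\top LXW)$. We work throughout in the setting of \cite{zhou}, in which
\[
\beta>0\qquad\text{and}\qquad L_\mu:=\mu\|X^\top LX\|_2>0 .
\]
There, the first condition is required by the proximal subroutine, whose threshold is positive, and by the coercivity of the penalty \cite[Sects.~4.2.2 and 4.4]{zhou}. The second is stated in \cite[Appendix A]{zhou}.

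\subsection{Accelerated block coordinate update}
Start from $W^{-1}=W^0\ge0$ and any $H^0$, and fix $\delta\in(0,1)$. At iteration $k$, put
\[
L_k=\|X\|_2^2\|H^k\|_2^2+L_\mu,\qquad \hat W^k=W^k+\omega_k(W^k-W^{k-1}),
\]
where
\begin{equation}\label{eq:omega}
0\le\omega_k\le\min\Big(1,\ \delta\sqrt{L_{k-1}/L_k}\Big)\qquad(k\ge1).
\end{equation}
With the surrogate
\[
Q_k(V)=f(\hat W^k,H^k)+\langle\nabla_Wf(\hat W^k,H^k),V-\hat W^k\rangle
+\frac{L_k}2\|V-\hat W^k\|_F^2+\beta\|V\|_{2,1},
\]
the new iterates are
\begin{equation}\label{eq:update}
W^{k+1}=\argmin_{V\ge0}Q_k(V),\qquad H^{k+1}=(XW^{k+1})^\dagger X .
\end{equation}
Hence, for $k\ge1$, the matrix $H^k$ minimizes $F(W^k,\cdot)$, and
\begin{equation}\label{eq:proj}
XW^kH^k=P_kX,
\end{equation}
where $P_k$ is the orthogonal projector onto the range of $XW^k$.

Algorithm 3 of \cite{zhou} picks a particular weight satisfying \eqref{eq:omega} and redoes the step with $\omega_k=0$ if the objective fails to decrease. We allow all weights satisfying \eqref{eq:omega}, so our results hold with or without this safeguard.\footnote{If a step with $\omega_k=0$ fails to decrease $F$, then \eqref{eq:three} with $V=W^k$ gives $W^{k+1}=W^k$. The method has then reached a fixed point, and the sequence is continued as a constant.}

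\section{Convergence Analysis}\label{sec:conv}

\subsection{A rescaling estimate}
Shrinking $W^k$ toward the origin lowers the penalty to first order, but it raises the fitting error only to second order. The next lemma compares the actual update with this move. Write
\[
F_k=F(W^k,H^k),\qquad a_k=\frac{L_k}2\|W^{k+1}-W^k\|_F^2 .
\]

\begin{lem}\label{lem:main}
The sequence $\{W^k\}$ is bounded, and there are numbers $\varepsilon_k\ge a_k$ with $\sum_{k\ge1}\varepsilon_k<\infty$ such that
\begin{equation}\label{eq:key}
\beta s\le\varepsilon_k+\tfrac32L_ks^2\qquad\text{for all }k\ge1\text{ and }0\le s\le\|W^k\|_F .
\end{equation}
\end{lem}

\begin{proof}
Since $f(\cdot,H^k)$ is quadratic, we have, with $D=V-\hat W^k$,
\[
Q_k(V)-F(V,H^k)=\frac{L_k}2\|D\|_F^2-\frac12\|XDH^k\|_F^2-\frac12\langle D,MD\rangle
\in\Big[0,\ \frac{L_k}2\|D\|_F^2\Big].
\]
In particular, $F_{k+1}\le F(W^{k+1},H^k)\le Q_k(W^{k+1})$. As $W^{k+1}$ minimizes the $L_k$-strongly convex function $Q_k$ over a convex set, every $V\ge0$ satisfies
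\begin{equation}\label{eq:three}
F_{k+1}+\frac{L_k}2\|V-W^{k+1}\|_F^2\le Q_k(V)\le F(V,H^k)+\frac{L_k}2\|V-\hat W^k\|_F^2 .
\end{equation}
We use this twice, together with the bound $\frac{L_k}2\|W^k-\hat W^k\|_F^2\le\delta^2a_{k-1}$ given by \eqref{eq:omega}.

First take $V=W^k$. Then $F_{k+1}+a_k\le F_k+\delta^2a_{k-1}$, and summing over $k=1,\dots,N$ gives
\begin{equation}\label{eq:sum}
F_{N+1}+(1-\delta^2)\sum_{k=1}^Na_k\le F_1+a_0 .
\end{equation}
Since $F_k\ge\beta\|W^k\|_F\ge0$, the sequence $\{W^k\}$ is bounded and $\sum_k a_k<\infty$. The numbers $\varepsilon_k:=F_k-F_{k+1}+2a_{k-1}$ satisfy $\varepsilon_k\ge a_k$, and they are summable by telescoping.

Next take $V=(1-t)W^k$ with $0\le t\le1$, and let $s=t\|W^k\|_F$. By \eqref{eq:proj} and the Pythagorean theorem, replacing $W^k$ by $V$ in $F(\cdot,H^k)$ raises the fitting term by
\[
\tfrac12t^2\|XW^kH^k\|_F^2\le\tfrac12L_ks^2 .
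\]
It does not raise the term containing $M$, and it lowers the penalty by $\beta t\|W^k\|_{2,1}\ge\beta s$. Moreover, $\|V-\hat W^k\|_F^2\le2s^2+2\|W^k-\hat W^k\|_F^2$. Thus \eqref{eq:three} yields
\[
F_{k+1}\le\big(F_k+\tfrac12L_ks^2-\beta s\big)+\big(L_ks^2+2a_{k-1}\big),
\]
which is \eqref{eq:key}.
\end{proof}

\subsection{Convergence results}
Each of our two results comes from one choice of $s$ in \eqref{eq:key}. Taking $s$ to be the step length, truncated at $\|W^k\|_F$, gives the first. Its second assertion is Theorem 3 of \cite{zhou}.

\begin{thm}[Whole iterate sequence convergence]\label{thm:main}
For the iteration \eqref{eq:update}, the sequence $\{W^k\}$ always converges. If $\{(W^k,H^k)\}$ has a finite limit point $(\bar W,\bar H)$ with $X\bar W$ of full rank, then $(W^k,H^k)\to(\bar W,\bar H)$.
\end{thm}

Taking $s$ to be a small constant determines the possible limit points. This supplementary result is not needed for Theorem~\ref{thm:main}.

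\begin{thm}[Convergence without the rank condition]\label{thm:dich}
For the iteration \eqref{eq:update}, either $\|H^k\|_F\to\infty$, or $(W^k,H^k)=(0,0)$ for all large $k$. In particular, any finite limit point of $\{(W^k,H^k)\}$ equals $(0,0)$ and is the limit of the whole sequence.
\end{thm}

The origin is a critical point, because $\nabla f(0,0)=0$ and $W=0$ minimizes the penalty. So Theorem~\ref{thm:dich} also contains the subsequence result \cite[Theorem 2]{zhou}, that every finite limit point is critical. It further shows that full-rank limit points do not occur. For a run that does not collapse to zero, the informative guarantee is therefore the first assertion of Theorem~\ref{thm:main}.

\section{An Illustrative Example}\label{sec:example}
We check that both alternatives of Theorem~\ref{thm:dich} occur and that $\lim W^k$ can be nonzero. Let $n=3$, $d=K=2$, $\mu=\beta=1$ and $\omega_k=0$. Let $L=I-\frac13\mathbf 1\mathbf 1^\top$, the Laplacian of a triangle with edge weights $\frac13$, and let the columns of $X$ be an orthonormal basis of $\mathbf 1^\perp$. Then $X^\top X=M=I$.

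Suppose that $W^k=\diag(u_k,v_k)$ with $0<u_k\le\min(1,v_k)$ and $H^k=(W^k)^{-1}$. Then $L_k=1+u_k^{-2}$ and $\nabla_Wf(W^k,H^k)=W^k$. The next iterate is diagonal, and the update multiplies both $1+u_k$ and $1+v_k$ by $1-1/L_k$. That is,
\[
u_{k+1}=\frac{u_k(1-u_k)}{1+u_k^2},\qquad \frac{1+v_{k+1}}{1+u_{k+1}}=\frac{1+v_k}{1+u_k}.
\]
From $u_0=v_0=1$, the method reaches $(0,0)$ in one step and stays there. If instead $0<u_0<\min(1,v_0)$, then $u_k$ remains positive and decreases to $0$. In this case
\[
\|H^k\|_F\to\infty\qquad\text{and}\qquad W^k\to\diag\Big(0,\ \frac{v_0-u_0}{1+u_0}\Big)\ne0 .
\]

\section{Conclusions}\label{sec:concl}
One comparison with a rescaled iterate replaces the KL inequality in the convergence analysis of GLoSS. It handles extrapolation directly and shows that the transformation matrices converge unconditionally. The argument depends on the scale invariance of the fit and on the positive sparsity weight, so it does not replace KL theory for general block methods. It also shows that the pair of factors can converge only to zero. This asymptotic fact does not conflict with the experiments in \cite{zhou}, which stop after 30 iterations and normalize the columns of $W$.

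\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
Let $s_k=\min\big(\|W^{k+1}-W^k\|_F,\ \|W^k\|_F\big)$. By Lemma~\ref{lem:main},
\[
\beta s_k\le\varepsilon_k+3a_k\le4\varepsilon_k,\qquad\text{so}\qquad\sum_ks_k<\infty .
\]
If the bounded sequence $\{W^k\}$ has no nonzero limit point, it converges to $0$. Otherwise, let $W^*\ne0$ be a limit point, take any $0<r<\frac12\|W^*\|_F$, and set
\[
\rho_k=\|W^k-W^*\|_F+\sum_{j\ge k}s_j .
\]
Then $\rho_k<r$ for some $k$. Whenever $\rho_k<r$, we have $s_k<r<\|W^k\|_F$. This forces $s_k=\|W^{k+1}-W^k\|_F$, and the triangle inequality gives $\rho_{k+1}\le\rho_k$. By induction, $\|W^k-W^*\|_F<r$ for all large $k$. As $r$ can be arbitrarily small, $W^k\to W^*$.

Now let $(\bar W,\bar H)$ be a limit point with $X\bar W$ of full rank. By the first part, $W^k\to\bar W$. Near a matrix of full rank, $A^\dagger$ is given by $(A^\top A)^{-1}A^\top$ or by $A^\top(AA^\top)^{-1}$, so it is continuous there. Hence $H^k=(XW^k)^\dagger X$ converges, and its limit must be the limit point $\bar H$. \qed

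\section{Proof of Theorem \ref{thm:dich}}\label{app:dich}
Suppose that $\|H^k\|_F\not\to\infty$. Then $H^k$ is bounded along an infinite index set $\mathcal K$, and $L_k\le C$ on $\mathcal K$ for some $C$. If $W^*=\lim W^k$ were nonzero, letting $k\to\infty$ along $\mathcal K$ in \eqref{eq:key} would give $\beta\le\frac32Cs$ for all $0<s<\|W^*\|_F$, which is impossible. Hence $W^k\to0$, and $\hat W^k\to0$ because $0\le\omega_k\le1$.

The range of $P_k$ lies in that of $X$, so \eqref{eq:proj} gives
\[
P_k=P_kXX^\dagger=XW^kH^kX^\dagger\to0\qquad\text{along }\mathcal K .
\]
A nonzero orthogonal projector has spectral norm $1$. Thus for all large $k\in\mathcal K$ we have $P_k=0$, which means $XW^k=0$ and $H^k=0$.

Finally, let $k$ be so large that $L_\mu\|\hat W^k\|_F\le\beta$, and suppose $H^k=0$. Then $L_k=L_\mu$ and $\nabla_Wf(\hat W^k,H^k)=M\hat W^k$. Since $\|M-L_\mu I\|_2\le L_\mu$, every $V$ satisfies
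\[
Q_k(V)-Q_k(0)=\langle(M-L_\mu I)\hat W^k,V\rangle+\beta\|V\|_{2,1}+\frac{L_\mu}2\|V\|_F^2
\ge\frac{L_\mu}2\|V\|_F^2 .
\]
Therefore $W^{k+1}=0$ and $H^{k+1}=0$. Induction, started from a large $k\in\mathcal K$, shows that all later iterates equal $(0,0)$. \qed

\end{document}
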